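\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\av}[1]{\overline{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A third order stochastic Runge-Kutta method and the minimax weak error for the SGD diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic Gradient Descent (SGD) with learning rate $h$ is commonly modeled by an It\^o diffusion, for which Ayadi and Turinici proposed a scheme intended to have weak order two. We construct an explicit three-stage Runge-Kutta scheme with random coefficients that has weak order three. Its cost is $\kappa$ times that of SGD, for any chosen $\kappa>1$. The noise covariance may be singular, the constants depend neither on the dimension nor on the size of the dataset, and the estimate is uniform in time for a strongly convex loss. We also prove that no algorithm does better: the best dimension-free weak error at time $1$ with $n$ stochastic gradients is, up to absolute constants,
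\[
\frac{h^2}{1+(n-1/h)_+}+\Big(\frac1n-h\Big)_+
\qquad\text{for all } n\ge1,\ 0<h\le1 .
\]
\end{abstract}

\section{Introduction and related literature}

Training a neural network amounts to minimizing an average $f$ of many sample losses $f_1,\dots,f_N$, usually by SGD. Li, Tai and E \cite{LTE17,LTE19} showed that SGD with learning rate $h$ follows, at weak order one, the It\^o equation
\begin{equation}\label{eq:sde}
dZ_t=-\nabla f(Z_t)\,dt+(h\Vcal(Z_t))^{1/2}\,dW_t,\qquad Z_0=x_0\in\R^d,
\end{equation}
where $\Vcal$ is the covariance of the sample gradients. They reach order two by changing the drift. This second order result now has versions that are uniform in time \cite{FGLLL,BDE}, that allow a singular covariance \cite{GKK}, or that are set in Hilbert spaces \cite{CLNY}.

One can instead keep equation \eqref{eq:sde} and improve the scheme. Classical high order integrators \cite{MT,Deb,BDK} evaluate the exact coefficients, which costs $N$ gradients per stage. Two proposals avoid this cost. Ayadi and Turinici \cite[Theorem 1]{AT} state that a stochastic Heun scheme (SH), with two gradients per step, has weak order two. This statement needs a correction, since SH has in general only order one for \eqref{eq:sde} (Proposition \ref{prop:heun}). The SVAG method of Li, Malladi and Arora \cite{LMA} has error $O(1/n)$ with $n$ gradients when $\Vcal^{1/2}$ is smooth. It reduces to Euler's method in the absence of noise, so it too has order one when $n=O(1/h)$. For the related problem of Langevin sampling with stochastic gradients, order two was obtained recently in \cite{YWLK}, and oracle lower bounds appear in \cite{CBL}.

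In this work we reach order three for \eqref{eq:sde}, with fewer gradients than SH if desired, and we determine the best possible dimension-free error for every budget $n$. For $n\ge2/h$ this error is of size $h^2/n$, which improves on SVAG by a factor $h^2$. We assume nothing about the rank of $\Vcal$ or the smoothness of its square root. This matters because $\Vcal$ is singular everywhere as soon as $d\ge N$. We know of no earlier scheme of order above two in this generality whose cost is independent of $N$.

Section \ref{sec:notations} gives the setting and the idea of the scheme, which we call SRK-G3. Its convergence and its optimality are proved in section \ref{sec:theory}. Section \ref{sec:examples} contains two one-dimensional examples and a discussion.

\section{Notations}\label{sec:notations}

Let $f=\frac1N\sum_{k=1}^Nf_k$ and put
\[
F_k=-\nabla f_k,\qquad b=-\nabla f,\qquad \xi_k=F_k-b .
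\]
A bar denotes the average over $k$, with the same index in every factor. Thus $\av{\xi}=0$ and $\Vcal=\av{\xi\xi^T}$. Primes and $D^j$ denote derivatives, seen as multilinear maps, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. We write $y_+=\max(y,0)$ and $\ell(x)=(1+\|x\|^2)^{1/2}$. Our hypothesis is that every $F_k$ is of class $C^4$, with
\begin{equation}\label{eq:H}
\|F_k(0)\|\le M,\qquad \|D^jF_k(x)\|\le M\qquad(1\le j\le4,\ x\in\R^d).
\end{equation}
Test functions are of class $C^4$, and for some $q\ge0$ they have a finite seminorm\footnote{The statement in \cite{AT} mentions only Lipschitz continuity and growth conditions. Its proof, however, also differentiates the gradients and uses six derivatives of the test function.}
\[
|G|_q=\max_{1\le j\le4}\ \sup_x\frac{\|D^jG(x)\|}{\ell(x)^q}.
\]

The generator of \eqref{eq:sde} is $L=A+hB$, where $A\phi=\phi'b$ and $B\phi=\frac12\av{\phi''(\xi,\xi)}$. As in \cite{GKK}, we avoid the square root by working with
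\begin{equation}\label{eq:sde2}
dZ_t=b(Z_t)\,dt+\sqrt{h/N}\,\sum_{k=1}^N\xi_k(Z_t)\,dW^k_t ,
\end{equation}
where the $W^k$ are independent real Brownian motions. This equation has Lipschitz coefficients and generator $L$. The martingale problem for $L$ is therefore well posed \cite{SV}, and \eqref{eq:sde} and \eqref{eq:sde2} define the same law. We denote the semigroup by $P_t$.

\subsection{The construction of the SRK-G3 scheme: the principle}

Fix a cost ratio $\kappa>1$ and set
\[
\delta=\frac{3h}{\kappa},\qquad \lambda=\frac h\delta=\frac\kappa3 .
\]
A step of length $\delta$ will use three gradients. The scheme thus uses $\kappa$ gradients per time $h$, where SGD uses one and SH two.

Suppose for a moment that the $F_k$ are constant. A step is then $\delta\sum_{i=1}^3w_iF_{\gamma_i}$, with independent samples $\gamma_i$ and possibly random weights $w_i$. It has the first three moments of the Gaussian increment of $Z$ provided that
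\[
\sum w_i=1,\qquad \E\sum w_i^2=\lambda,\qquad \E\sum w_i^3=0 .
\]
Equal weights give $\sum w_i^2=1/3$, which leaves an unused variance $(\kappa-1)/3$. We spend it on rare steps with large weights, chosen to cancel the third moment. The same rare steps also fix the remaining third order conditions.

The use of signed weights of sum one to raise the variance comes from SVAG \cite{LMA}. Random multipliers with a prescribed third moment are familiar from the wild bootstrap \cite{Mam}.

\section{Theoretical results}\label{sec:theory}

\subsection{Choice of the Runge-Kutta coefficients}

Start from $Y_0=x_0$. At each step draw, independently of each other and of the past, three uniform indices $\gamma_1,\gamma_2,\gamma_3\in\{1,\dots,N\}$ and a tableau $(w_i,a_{ij})_{j<i}$. Then set
\begin{equation}\label{eq:scheme}
K_i=F_{\gamma_i}\Big(Y_m+\delta\sum_{j<i}a_{ij}K_j\Big),\qquad
Y_{m+1}=Y_m+\delta\sum_{i=1}^3w_iK_i .
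\end{equation}

The law of the tableau depends only on $\kappa$. Define
\begin{equation}\label{eq:const}
\begin{gathered}
v=\frac{\kappa-1}2,\qquad \tau=6+\frac1v+2\sqrt v,\qquad z=\frac{6v+1}{2\tau^2},\\
p_\pm=\frac{v}{2\tau^2}\pm\frac{6v+1}{4\tau^3},\qquad p_0=1-\frac v{\tau^2},\qquad \beta=\frac{1-3z}{p_0}-1 .
\end{gathered}
\end{equation}
Since $\tau\ge6+1/v$ and $\tau^2\ge4v$, we have
\begin{equation}\label{eq:elem}
p_\pm\ge\frac v{4\tau^2},\qquad p_0\ge\frac34,\qquad 0<z<1,\qquad|\beta|\le4 .
\end{equation}
Let $\theta$ take the values $0,\tau,-\tau$ with probabilities $p_0,p_+,p_-$. The weights are
\begin{equation}\label{eq:w}
w_1=w_2=\frac{1+\theta}3,\qquad w_3=\frac{1-2\theta}3 .
\end{equation}
When $\theta=0$ we take
\begin{equation}\label{eq:a0}
a_{21}=1,\qquad a_{31}=\beta,\qquad a_{32}=\frac1{2p_0}.
\end{equation}
When $\theta=\pm\tau$ we put $R(y)=\sqrt{(y/(p_\pm w_3))_+}$, draw two independent uniform signs $\eta_1,\eta_2$, and take
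\begin{equation}\label{eq:a1}
a_{21}=\frac{3\theta}{1+\theta},\qquad a_{32}=\eta_1R(y_1),\qquad a_{31}=\eta_2R(y_2)-a_{32},
\end{equation}
with the constants
\begin{equation}\label{eq:y}
y_1=\frac{2\beta+\kappa-2}{12},\qquad
y_2=\frac13-\frac{p_0}3\Big[1+\Big(\beta+\frac1{2p_0}\Big)^2\Big]-\E\frac{3\theta^2}{1+\theta}.
\end{equation}

\begin{theorem}[Convergence of the SRK-G3 scheme]\label{thm:conv}
Assume \eqref{eq:H}, and let $q\ge0$, $0<h\le1$ and $\kappa\ge1+h$. The estimate
\begin{equation}\label{eq:main}
|\E G(Y_m)-\E G(Z_{m\delta})|\le C\,|G|_q\,\ell(x_0)^{q+7}\,\frac{h^3}{\kappa-1}
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(i)] for $m\delta\le T$, with $C$ depending only on $M,q,T$;
\item[(ii)] for all $m\ge0$, if $\nabla^2f\ge\mu I_d$ with $\mu>0$ and $h\le h_0$, where $C$ and $h_0>0$ depend only on $M,q,\mu$.
\end{enumerate}
In particular the scheme has weak order three for every fixed $\kappa>1$.
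\end{theorem}

\noindent{\bf Proof:} We follow the classical passage from local to global weak errors \cite{TT}. For long times we use the decay of the derivatives of the semigroup, as in \cite{FGLLL,BDE}.

We need the following standard facts \cite[Chapter 2]{Kry}. Suppose the coefficients of an It\^o equation are $C^4$ with bounded derivatives of orders $1$ to $4$. Then the solution is four times continuously differentiable in its initial point, in every $L^p$, and the derivatives solve the formally differentiated equations. If $|G|_q<\infty$, then $P_tG$ is $C^4$, can be differentiated under the expectation, and satisfies $\partial_tP_tG=LP_tG$. These facts are used only qualitatively.

Let $Q$ be the transition operator of \eqref{eq:scheme}. Put $\nu=0$ in case (i) and $\nu=\mu/2$ in case (ii). In case (i) all times are at most $T$. Only finitely many moment exponents, determined by $q$, will be needed, so $h_0$ is decreased finitely many times.

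\medskip\noindent{\it Step 1: order conditions.} Let $c_i=\sum_{j<i}a_{ij}$. Clearly $\sum w_i=1$. We claim that
\begin{gather}
\E\sum w_i^2=\lambda,\qquad \E\sum w_i^3=0,\label{eq:O1}\\
\E\sum w_ic_i=\tfrac12,\qquad \E\sum w_ic_i^2=\tfrac13,\qquad \E\,w_3a_{32}a_{21}=\tfrac16,\label{eq:O2}\\
\E\sum w_i^2c_i=\E\sum w_ia_{ij}w_j=\E\sum w_ia_{ij}^2=\tfrac\lambda2 .\label{eq:O3}
\end{gather}
By construction $\E\theta=z$, $\E\theta^2=v$ and $\E\theta^3=3v+\frac12$. Since $\sum w_i^2=(1+2\theta^2)/3$ and $\sum w_i^3=(1+6\theta^2-2\theta^3)/9$, we get \eqref{eq:O1}.

On $\{\theta=0\}$ we have $c_2+c_3=3(\frac12-z)/p_0$. On $\{\theta\ne0\}$ we have $w_2c_2=\theta$, while $c_3=\eta_2R(y_2)$ and $a_{32}$ are centered given $\theta$. Hence
\[
\E\sum w_ic_i=\Big(\frac12-z\Big)+z=\frac12,\qquad
\E\sum w_i^2c_i=\frac{\frac12-z}3+\frac{z+v}3=\frac\lambda2,
\]
and $\E\,w_3a_{32}a_{21}=p_0\cdot\frac13\cdot\frac1{2p_0}=\frac16$. As $w_1=w_2$, we have $\sum w_ia_{ij}w_j=w_2\sum w_ic_i$, and the same computation gives the mean $\lambda/2$.

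The weight $w_3$ has opposite signs at $\theta=\tau$ and $\theta=-\tau$. Therefore
\[
\E[w_3R(y)^2;\ \theta\ne0]=y\qquad\text{for every } y\in\R .
\]
The identity $\E\sum w_ic_i^2=\frac13$ is then the definition of $y_2$. Moreover $\E\,w_3a_{31}a_{32}=\beta/6-y_1=(2-\kappa)/12$, so that
\[
\E\sum w_ia_{ij}^2=\E\sum w_ic_i^2-2\E\,w_3a_{31}a_{32}=\frac\kappa6=\frac\lambda2 .
\]
This proves the claim.

Next we bound $\rho=\max_{i,j}(|w_i|,|a_{ij}|)$. By \eqref{eq:elem} and $|\E\frac{3\theta^2}{1+\theta}|\le v$, we have $|y_1|+|y_2|\le C(1+v)$. At $\theta=\pm\tau$ we have $|w_3|\ge\tau/2$, so $R(y_i)^2\le C\tau(1+v)/v\le C\tau^2$. Thus $\rho\le C(1+|\theta|)$. Now $v\ge h/2$ and $2\sqrt v\le\kappa$ give $\delta\tau\le27$. Also $1+\E\theta^2\le\kappa$ and
\[
1+\E\theta^4=1+v\tau^2\le C(v^2+1/v)\le C\kappa^3/v .
\]
Since $\delta\kappa=3h$, we obtain, with absolute constants,
\begin{equation}\label{eq:size}
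\delta\rho\le C,\qquad \E(\delta\rho)^2\le Ch\delta,\qquad \E(\delta\rho)^4\le C\delta\,\frac{h^3}{\kappa-1}.
\end{equation}

\medskip\noindent{\it Step 2: moments.} Let $p\ge2$ and $\Lambda=\ell^p$, so that $\|\Lambda'\|\le p\ell^{p-1}$ and $\|\Lambda''\|\le p^2\ell^{p-2}$. Let $\Delta$ be the increment of one step started at $x$. From \eqref{eq:H} and $\delta\rho\le C$ we get $\|K_i\|\le C\ell(x)$, and then
\[
\|\Delta\|\le C\delta\rho\,\ell(x),\qquad
\Big\|\Delta-\delta\sum w_iF_{\gamma_i}(x)\Big\|\le C(\delta\rho)^2\ell(x).
\]
Taylor's formula and \eqref{eq:size} give the first inequality below, and $\|\xi_k\|\le C\ell$ gives the second:
\[
Q\Lambda\le\Lambda+\delta(A\Lambda+Ch\Lambda),\qquad L\Lambda\le A\Lambda+Ch\Lambda .
\]
We always have $A\Lambda=p\ell^{p-2}\langle x,b\rangle\le C\Lambda$. In case (ii), $\langle x,b(x)\rangle\le M\|x\|-\mu\|x\|^2$, so $A\Lambda\le-p\mu\Lambda+C\ell^{p-1}$. For small $h_0$ this gives $A\Lambda+Ch\Lambda\le-\mu\Lambda+C$, and also $\mu\delta\le1$. In both cases Gronwall's lemma yields
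\begin{equation}\label{eq:mom}
Q^m\ell^p\le C\ell^p,\qquad P_t\ell^p\le C\ell^p .
\end{equation}
Exponents $0\le p<2$ follow by Jensen's inequality.

Put $\varepsilon=\sqrt{h\delta}$, so that $\delta\le\sqrt3\,\varepsilon$ and $\varepsilon\le\sqrt3$. Apply to \eqref{eq:sde2} the Burkholder-Davis-Gundy inequality, whose constants for the Euclidean norm are independent of the dimension. For $Z_0=x$ we get
\begin{equation}\label{eq:incr}
\|Z_s-x\|_{L^p}\le C\varepsilon\,\ell(x)\qquad(0\le s\le\delta).
\end{equation}

\medskip\noindent{\it Step 3: derivatives of the semigroup.} We show that
\begin{equation}\label{eq:semi}
|P_tG|_q\le Ce^{-\nu t}|G|_q .
\end{equation}
Fix unit vectors $u_1,\dots,u_4$. For a nonempty $S\subset\{1,\dots,4\}$, let $J^S_t$ be the derivative of $Z_t$ with respect to the initial point in the directions $(u_i)_{i\in S}$. Then $\|J_0^S\|\le1$ and
\[
dJ^S=(b'(Z)J^S+\mathcal R^S[b])\,dt+\sqrt{h/N}\sum_k(\xi_k'(Z)J^S+\mathcal R^S[\xi_k])\,dW^k .
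\]
Here $\mathcal R^S[g]=\sum_\pi D^{|\pi|}g(Z)(J^{S'}:S'\in\pi)$, the sum running over the partitions $\pi$ of $S$ with at least two blocks. These terms have norm at most $2Mr^S$, where $r^S=\sum_\pi\prod_{S'\in\pi}\|J^{S'}\|$. For even $p$, It\^o's formula gives
\begin{align*}
\frac d{dt}\E\|J^S\|^p\le{}& p\,\E\|J^S\|^{p-2}\langle J^S,b'(Z)J^S\rangle+C\,\E\|J^S\|^{p-1}r^S\\
&+Ch\,\E\|J^S\|^{p-2}(\|J^S\|+r^S)^2 .
\end{align*}
By Young's inequality the right side is at most $C\E\|J^S\|^p+C\E(r^S)^p$. In case (ii), for small $h_0$, it is at most $-p\nu\E\|J^S\|^p+C\E(r^S)^p$.

It follows by induction on $|S|$ that $\|J_t^S\|_{L^p}\le Ce^{-\nu t}$. Indeed $r^S=0$ when $|S|=1$, and for larger $S$ the induction hypothesis and H\"older's inequality give $\|r_t^S\|_{L^p}\le Ce^{-2\nu t}$. Finally,
\[
D^{|S|}P_tG(x)(u_i:i\in S)=\sum_\pi\E\,D^{|\pi|}G(Z_t)(J_t^{S'}:S'\in\pi),
\]
where $\pi$ now runs over all partitions of $S$. H\"older's inequality and \eqref{eq:mom} give \eqref{eq:semi}.

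\medskip\noindent{\it Step 4: one step of the diffusion.} Fix $x$ and a function $\phi$ with $|\phi|_q\le1$. Let $\psi$ be the Taylor polynomial of degree three of $\phi$ at $x$. By \eqref{eq:mom} and \eqref{eq:incr},
\[
|P_\delta(\phi-\psi)(x)|\le C\varepsilon^4\ell(x)^{q+4}.
\]

In the spirit of small noise expansions \cite{MT}, give the weight $i+2j$ to a product $U$ of $i$ operators $A$ and $j$ operators $B$. Starting from $g=\psi$, apply Dynkin's formula
\[
P_tg=g+\int_0^tP_s(Ag+hBg)\,ds
\]
repeatedly to each function $g=U\psi$ with $U$ of weight at most $3$. These functions are $C^2$ with derivatives of polynomial growth. We are left with finitely many remainders, of weight $r\in\{4,5\}$, each bounded by
\[
\delta^i(h\delta)^j\sup_{s\le\delta}|P_sU\psi(x)|\le C\varepsilon^4\sup_{s\le\delta}|P_sU\psi(x)| .
\]
Such a $U\psi$ is a sum of boundedly many averages over sample indices. Each averaged term contains one derivative of $\psi$ of positive order, and $r$ factors that are derivatives of $b$ or $\xi_k$ of order between $0$ and $4$. Hence
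\[
|U\psi(y)|\le C\ell(x)^q(1+\|y-x\|)^2\ell(y)^5,
\]
and $|P_sU\psi(x)|\le C\ell(x)^{q+7}$ by \eqref{eq:mom}. For weights at most $3$ we have $U\psi(x)=U\phi(x)$. Up to an error $C\varepsilon^4\ell(x)^{q+7}$, the number $P_\delta\phi(x)$ is therefore the value at $x$ of
\begin{equation}\label{eq:exp}
\phi+\delta A\phi+\delta^2\Big(\frac12A^2+\lambda B\Big)\phi+\delta^3\Big(\frac16A^3+\frac\lambda2(AB+BA)\Big)\phi .
\end{equation}
Direct differentiation gives
\begin{equation}\label{eq:words}
\begin{aligned}
A^2\phi&=\phi''(b,b)+\phi'b'b,\\
A^3\phi&=\phi'''(b,b,b)+3\phi''(b'b,b)+\phi'b''(b,b)+\phi'b'b'b,\\
(AB+BA)\phi&=\av{\phi'''(\xi,\xi,b)}+\av{\phi''(\xi'b,\xi)}+\av{\phi''(b'\xi,\xi)}+\tfrac12\av{\phi'b''(\xi,\xi)} .
\end{aligned}
\end{equation}

\medskip\noindent{\it Step 5: one step of the scheme.} Freeze the tableau and the samples. Let $\Psi(s)$ be the result of \eqref{eq:scheme} started at $x$, with $\delta$ replaced by $s\in[0,\delta]$. Since $s\rho\le C$, the chain rule and induction over the three stages give
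\[
\|K_i(s)\|+\|\Psi(s)\|\le C\ell(x),\qquad
\|\partial_s^jK_i(s)\|+\|\partial_s^j\Psi(s)\|\le C\rho^j\ell(x)^j
\]
for $1\le j\le4$. So $\phi(\Psi(\delta))$ differs by at most $C(\delta\rho)^4\ell(x)^{q+4}$ from
\begin{equation}\label{eq:exp2}
\begin{aligned}
\phi&+\delta\phi'U_1+\delta^2\big[\phi'U_2+\tfrac12\phi''(U_1,U_1)\big]\\
&+\delta^3\big[\phi'U_3+\phi''(U_2,U_1)+\tfrac16\phi'''(U_1,U_1,U_1)\big].
\end{aligned}
\end{equation}
Here everything is evaluated at $x$ and, with $H_i=F_{\gamma_i}$,
\begin{gather*}
U_1=\sum w_iH_i=b+\sum w_i\xi_{\gamma_i},\qquad U_2=\sum w_ia_{ij}H_i'H_j,\\
U_3=w_3a_{32}a_{21}H_3'H_2'H_1+\tfrac12\sum w_ia_{ij}a_{il}H_i''(H_j,H_l).
\end{gather*}
Let $\E_\gamma$ be the expectation over the samples. They are independent and $a_{ij}$ occurs only for $j<i$, so $\E_\gamma U_1=b$ and
\begin{align*}
\E_\gamma U_2&=\textstyle(\sum w_ic_i)\,b'b,\\
\E_\gamma\phi''(U_1,U_1)&=\textstyle\phi''(b,b)+(\sum w_i^2)\,\av{\phi''(\xi,\xi)},\\
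\E_\gamma U_3&=\textstyle w_3a_{32}a_{21}\,b'b'b+\frac12(\sum w_ic_i^2)\,b''(b,b)\\
&\quad\textstyle+\frac12(\sum w_ia_{ij}^2)\,\av{b''(\xi,\xi)},\\
\E_\gamma\phi''(U_2,U_1)&=\textstyle(\sum w_ic_i)\,\phi''(b'b,b)+(\sum w_i^2c_i)\,\av{\phi''(\xi'b,\xi)}\\
&\quad\textstyle+(\sum w_ia_{ij}w_j)\,\av{\phi''(b'\xi,\xi)},\\
\E_\gamma\phi'''(U_1,U_1,U_1)&=\textstyle\phi'''(b,b,b)+3(\sum w_i^2)\,\av{\phi'''(\xi,\xi,b)}\\
&\quad\textstyle+(\sum w_i^3)\,\av{\phi'''(\xi,\xi,\xi)} .
\end{align*}
Average over the tableau using \eqref{eq:O1}--\eqref{eq:O3}, and compare with \eqref{eq:words}. The mean of \eqref{eq:exp2} is exactly \eqref{eq:exp}. Using \eqref{eq:size} and $\varepsilon^4=3\delta h^3/\kappa$, we conclude that
\begin{equation}\label{eq:local}
|(Q-P_\delta)\phi|\le C\delta\,\frac{h^3}{\kappa-1}\,|\phi|_q\,\ell^{q+7}.
\end{equation}

\medskip\noindent{\it Step 6: summation.} We have
\[
Q^mG-P_{m\delta}G=\sum_{j=0}^{m-1}Q^{m-1-j}(Q-P_\delta)P_{j\delta}G .
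\]
Bound each term by \eqref{eq:local}, \eqref{eq:semi} and \eqref{eq:mom}. Since $\delta\sum_{j<m}e^{-\nu j\delta}\le C$ in both cases, \eqref{eq:main} follows. \qed

\subsection{Optimality among all algorithms}

We now allow every possible use of the data. An \emph{algorithm with budget $n$} knows $d$, $N$ and $h$. It selects at most $n$ indices $k$ one after another, possibly at random and depending on what it has seen. For each of them it receives the whole function $f_k$. It then returns a point $Y\in\R^d$, as a measurable function of its observations and its random seed. This includes every method that uses at most $n$ sample gradients, whether or not it uses momentum, reshuffling, stored gradients or covariance estimates.

Normalize $x_0=0$, $T=1$, $M=1$ and $q=3$, and define
\[
\Ecal(n,h)=\sup_{d,N}\ \inf_{\text{algorithms}}\ \sup_{(f_k)}\ \sup_{|G|_3\le1}|\E G(Y)-\E G(Z_1)| .
\]
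The families $(f_k)$ are those satisfying \eqref{eq:H}. The error is counted as infinite if $G(Y)$ is not integrable.

\begin{theorem}[Minimax weak error]\label{thm:minimax}
There is an absolute constant $C$ such that, for all $n\ge1$ and $0<h\le1$,
\[
\frac{\Phi(n,h)}{216}\le\Ecal(n,h)\le C\,\Phi(n,h),\qquad
\Phi(n,h)=\frac{h^2}{1+(n-1/h)_+}+\Big(\frac1n-h\Big)_+ .
\]
For $n\ge3$ the upper bound is attained by a scheme \eqref{eq:scheme} with at most $n$ gradient evaluations. The lower bound already holds for linear losses.
\end{theorem}

\noindent{\bf Proof:} Put $\alpha=1/(1+(n-1/h)_+)$ and $u=(1/n-h)_+$, so that $\Phi=\alpha h^2+u$. Since $1/n\le h+u$ and $u\le1$,
\begin{equation}\label{eq:n2}
n^{-2}\le2h^2+2u .
\end{equation}

\medskip\noindent{\it Upper bound.} Let $m=\lfloor n/3\rfloor$. If $n\ge1/h+3$, take $\kappa=3mh$. Then $\kappa\ge1+h$ and $m\delta=1$. Theorem \ref{thm:conv} bounds the error by $Ch^2/(3m-1/h)$, and $3m-1/h\ge n-2-1/h\ge1/(4\alpha)$.

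Suppose now that $n<1/h+3$, so that $\alpha\ge1/4$. If $n\le2$ we return $0$. The error is then bounded by \eqref{eq:mom}, and $\Phi$ is bounded below by \eqref{eq:n2}.

If $n\ge3$, run $m$ steps of the scheme with parameters $h'=1/(3m-1)$ and $\kappa'=1+h'$, whose step is $1/m$. Its error with respect to the diffusion $Z'$ of parameter $h'$ is at most $Ch'^2$. It\^o's formula for $P_{1-t}G(Z_t')$, together with \eqref{eq:mom} and \eqref{eq:semi}, gives
\[
|\E G(Z_1')-\E G(Z_1)|=|h'-h|\,\Big|\int_0^1\E\,(BP_{1-t}G)(Z_t')\,dt\Big|\le C|h'-h| .
\]
We have $h'\le5/(2n)$, $|h'-1/n|\le8/n^2$ and $|1/n-h|\le u+3h^2$. By \eqref{eq:n2} the total error is at most $C(h^2+u)\le4C\Phi$.

\medskip\noindent{\it Lower bound: a family of inequalities.} We hide the unread samples in a space of large dimension, a standard device in oracle complexity (see for instance \cite{WS}). Fix $e>\Ecal(n,h)$ and $N\ge n$. For each $d>N$ choose an algorithm whose worst case error is at most $e$. Let $\sigma$ be a uniformly random injection of $\{1,\dots,N\}$ into $\{1,\dots,d\}$, with range $S$. Consider
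\[
f_k(x)=-x_{\sigma(k)},\qquad G_r(x)=\sum_{j\in S}x_j^r\qquad(1\le r\le4).
\]
These losses satisfy \eqref{eq:H}, and $|G_1|_3=\sqrt N$. For $r\ge2$ we have $|G_r|_3\le r!$, because $\sum_j|x^{(1)}_j\cdots x^{(r)}_j|\le\prod_i\|x^{(i)}\|$ for any $r$ vectors.

Given $\sigma$, each coordinate of $Z_1$ with index in $S$ is Gaussian, with mean $1/N$ and variance $s^2=h(N-1)/N^2\le1/N$. The numbers $m_r=\E G_r(Z_1)$ therefore satisfy
\begin{equation}\label{eq:gauss}
\begin{gathered}
m_1=1,\qquad m_2=h+\frac{1-h}N,\qquad m_3=\frac1{N^2}+3s^2\le\frac4N,\\
m_4=\frac1{N^3}+\frac{6s^2}N+3Ns^4\le\frac{10}N .
\end{gathered}
\end{equation}

From now on expectations include the average over $\sigma$. By adding unused queries, we may assume that the algorithm reads exactly $n$ distinct losses. They reveal a set $I\subset S$ of $n$ coordinates. Given the seed and the observations, $Y$ is fixed, and $S\setminus I$ is a uniform subset of size $N-n$ of the other $d-n$ coordinates. Hence, for $1\le r\le4$,
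\[
\E\sum_{j\in S\setminus I}|Y_j|^r\le\frac N{d-n}\,\E\sum_{j=1}^d|Y_j|^r\le\frac{N\sqrt d}{d-n}\,\E\|Y\|^r .
\]
The test function $\|x\|^4$ has seminorm $24$, so $\E\|Y\|^4\le\E\|Z_1\|^4+24e$. This bound does not depend on $d$, and the right side above tends to $0$ as $d\to\infty$.

Let $\Gamma(y)=\sum_{r=0}^4g_ry^r$ be any polynomial that is nonnegative on $\R$. Then
\[
0\le\E\sum_{j\in I}\Gamma(Y_j)=ng_0+\sum_{r=1}^4g_r\,\E G_r(Y)+o(1).
\]
For each $\sigma$ the error on $G_r$ is at most $e|G_r|_3$. Letting $d\to\infty$, we obtain
\begin{equation}\label{eq:dual}
0\le ng_0+\sum_{r=1}^4g_rm_r+e\big(\sqrt N|g_1|+2|g_2|+6|g_3|+24|g_4|\big).
\end{equation}

\medskip\noindent{\it Lower bound: choice of the polynomial.} First take $N=\lceil38/(\alpha h^2)\rceil$. Then $N\le39/(\alpha h^2)$, and $N\ge n$ because $1/(\alpha h^2)\ge1/h+(n-1/h)_+$. Choose
\[
\Gamma(y)=(y^2+\alpha y-\alpha h)^2=y^4+2\alpha y^3+(\alpha^2-2\alpha h)y^2-2\alpha^2hy+\alpha^2h^2 .
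\]
Here $|g_2|\le1$, $0\le g_3\le2$ and $\sqrt N|g_1|\le2\sqrt{39}<13$. Moreover
\[
ng_0+g_1+hg_2=\alpha^2h^2(n-1/h)-2\alpha h^2\le-\alpha h^2 .
\]
With \eqref{eq:gauss}, inequality \eqref{eq:dual} gives $0\le-\alpha h^2+19/N+51e$. Since $19/N\le\alpha h^2/2$,
\begin{equation}\label{eq:low}
\alpha h^2\le102\,e .
\end{equation}
This settles the case $u=0$.

If $u>0$, then $\alpha=1$. Take $N=4n^2$ and $\Gamma(y)=(y-1/n)^2$. Now \eqref{eq:dual} and \eqref{eq:n2} give
\[
u\le\frac1{4n^2}+6e\le\frac{h^2+u}2+6e .
\]
By \eqref{eq:low}, $u\le h^2+12e\le114e$, and so $\Phi\le216e$. Letting $e$ decrease to $\Ecal(n,h)$ ends the proof. \qed

\medskip
For a budget $n=\lceil\kappa/h\rceil$ with $\kappa$ fixed, Theorem \ref{thm:minimax} shows a threshold exactly at the cost of SGD:
\begin{center}
\begin{tabular}{l|ccc}
cost relative to SGD & $\kappa<1$ & $\kappa=1$ & $\kappa>1$\\\hline
best dimension-free weak order & $1$ & $2$ & $3$
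\end{tabular}
\end{center}
More generally, for any real $p>2$, the error $O(h^p)$ can be reached if and only if $n\ge1/h+ch^{2-p}$ for some $c>0$ and all small $h$.

\subsection{The SRK-G3 algorithm}

Algorithm \ref{algo} summarizes the method. It uses only sample gradients and linear combinations of vectors.

\begin{algorithm}[htb!]
\caption{SRK-G3}\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} learning rate $h$, cost ratio $\kappa\ge1+h$, starting point $x_0$
\STATE Set $\delta=3h/\kappa$ and $Y=x_0$; compute the constants \eqref{eq:const} and \eqref{eq:y}
\FOR{each step}
\STATE Draw $\theta,\eta_1,\eta_2$ and form the tableau \eqref{eq:w}--\eqref{eq:a1}
\STATE Draw independent samples $\gamma_1,\gamma_2,\gamma_3$
\STATE $K_1=-\nabla f_{\gamma_1}(Y)$
\STATE $K_2=-\nabla f_{\gamma_2}(Y+\delta a_{21}K_1)$
\STATE $K_3=-\nabla f_{\gamma_3}(Y+\delta a_{31}K_1+\delta a_{32}K_2)$
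\STATE $Y\leftarrow Y+\delta(w_1K_1+w_2K_2+w_3K_3)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\mbox{}
\begin{enumerate}
\item The choice $\kappa=2$ has the cost of SH, and $\kappa=3$ has its time grid. For $\kappa=3$ the weights are $(\frac13,\frac13,\frac13)$, $(\frac{10}3,\frac{10}3,-\frac{17}3)$ and $(-\frac83,-\frac83,\frac{19}3)$, with probabilities $\frac{80}{81}$, $\frac{25}{2916}$ and $\frac{11}{2916}$.
\item Mini-batches are covered by treating each batch average as one loss, since averaging preserves \eqref{eq:H}. Then $\Vcal$ is the batch covariance.
\item In case (ii) of Theorem \ref{thm:conv} the individual losses need not be convex.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{One-dimensional test problems}

The SH scheme of \cite{AT} uses one sample twice:
\[
X_{m+1}=X_m+\frac h2\big[F_\gamma(X_m)+F_\gamma(X_m+hF_\gamma(X_m))\big].
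\]
Its mean increment is $hb+\frac{h^2}2(b'b+\av{\xi'\xi})+O(h^3)$. The term $\av{\xi'\xi}=\frac12\nabla\operatorname{tr}\Vcal$ is missing from the moment computation in \cite{AT}. It is the usual Stratonovich correction of Heun's method \cite{Rum}. The next example, which satisfies the hypotheses of \cite{AT}, shows that it lowers the order.

\begin{proposition}\label{prop:heun}
Let $f_1=\cos$, $f_2=-\cos$ and $x_0=\pi/4$. When $1/h$ is an integer, SH satisfies $\E X_{1/h}-\E Z_1=h/4+O(h^{3/2})$.
\end{proposition}

\noindent{\bf Proof:} Here $b=0$, so $\E Z_1=x_0$. Given $X_m=y$, the increment is bounded by $h$ and has mean
\[
\frac h2\cos y\,\sin(h\sin y)=\frac{h^2}4\sin2y+O(h^4).
\]
Splitting $X_m-x_0$ into a martingale and the sum of these means gives $\E|X_m-x_0|\le\sqrt h+h$ for $m\le1/h$. Hence $\E\sin2X_m=1+O(\sqrt h)$, and we sum over the $1/h$ steps. \qed

\medskip
The second example shows that for Runge-Kutta schemes the barrier at order three does not require a large dimension or dataset. Consider any scheme of the form \eqref{eq:scheme} with finitely many stages, explicit or implicit, where several stages may share a sample. Its step is $\delta=h/\lambda$ with $\lambda>0$ fixed. Its tableau is bounded and drawn afresh at each step, independently of the samples, from a law that depends neither on $h$ nor on the losses.

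\begin{proposition}\label{prop:barrier}
Let $d=1$ and $x_0=0$, and consider the two families of losses $\{x,-x\}$ and $\{x,0,-x\}$. For any such scheme there are one of these families, a function $G\in\{x^2,x^4\}$ and $c>0$ such that
$|\E G(Y_{1/\delta})-\E G(Z_1)|\ge ch^3$ whenever $h\le1$ and $1/\delta$ is an integer.
\end{proposition}

\noindent{\bf Proof:} In both cases $\Vcal$ is a positive constant and $Z_1\sim\mathcal N(0,h\Vcal)$. Let $\omega_i$ be the total weight of the $i$-th independent sample of a step, and $S_r=\sum_i\omega_i^r$. The output is a sum of $1/\delta$ independent copies of $\delta\sum_i\omega_i\xi_{\gamma_i}$, so its variance is $\delta\Vcal\,\E S_2$. If $\E S_2\ne\lambda$, the error for $x^2$ is a nonzero multiple of $h$.

If $\E S_2=\lambda$, additivity of cumulants gives
\[
\E Y_{1/\delta}^4-\E Z_1^4=\delta^3\Vcal^2\,(3\operatorname{Var}S_2+\chi\,\E S_4),\qquad\chi=\av{\xi^4}/\Vcal^2-3 .
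\]
The two families have $\chi=-2$ and $\chi=-3/2$. Since $\E S_4>0$, the bracket cannot vanish for both. \qed

\subsection{Discussion}

The lower bound of Theorem \ref{thm:minimax} concerns guarantees that are uniform in $d$ and $N$. Its hard instances are overparametrized, with $d\gg N\ge n$. In a fixed dimension we have proved optimality only among Runge-Kutta schemes. The bound also concerns algorithms that return a point, and says nothing about estimating a single expectation by extrapolation over several runs.

The results measure how closely a scheme follows \eqref{eq:sde}, and they imply no gain in training speed. We have not optimized the constants or run numerical experiments. The choice of $\tau$ was made to keep the proof short.

In conclusion, three sample gradients per step and a random tableau suffice to follow the diffusion model of SGD at weak order three, whatever the rank of the noise. Up to an absolute constant, no algorithm with the same budget has a smaller dimension-free error.

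\end{document}
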